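# An active-set randomized quasi-Newton method with the optimal complexity exponent for bound constrained optimization under the maximum-norm stopping test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradients are needed, in high dimension, to bring the maximum norm of the projected gradient below $\varepsilon$ in nonconvex bound constrained optimization. The objective is bounded below, and its Hessian is bounded and $\nu$-Hölder continuous in the spectral norm, with known constants. We show that the optimal exponent of $1/\varepsilon$ for randomized first-order methods is $\max\{5/3,(2+\nu)/(1+\nu)\}$. An active-set method with a randomized low-rank Hessian approximation attains it, up to logarithmic factors in the dimension and in $1/\varepsilon$. The lower bound loses an arbitrarily small power of $\varepsilon$ and uses an $\varepsilon$-dependent box of polynomially large dimension. Its proof hides a graph of large girth in a sparse random graph and Gaussian noise. In particular, gradients give the same exponent as exact Hessians if and only if $\nu\le1/2$. For deterministic first-order methods the exponent is $2$.

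*2020 Mathematics Subject Classification.* 90C30, 90C53, 90C60.

*Key words and phrases.* Bound constrained optimization, active-set method, randomized quasi-Newton method, oracle complexity.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in K}f(x),\qquad K=\{x\in R^n\mid l_i\le (x)_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le\infty$ and $f$ is smooth but possibly nonconvex. We write $g=\nabla f$, and $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces. For $x\in K$ and $v\in R^n$, put

$$(P(x,v))_i=\begin{cases}\min(0,(v)_i)&\text{if }(x)_i=l_i,\\ (v)_i&\text{if }l_i<(x)_i<u_i,\\ \max(0,(v)_i)&\text{if }(x)_i=u_i.\end{cases}$$

We call $x\in K$ *$\varepsilon$-stationary* if its projected gradient satisfies

$$\|P(x,g(x))\|_\infty\le\varepsilon.\tag{1.2}$$

Methods for large instances of (1.1) often combine an active-set strategy with curvature information taken from gradients [3, 11]. Nishio, Nakayama, Narushima and Yabe [15] proposed such a method based on the memoryless Broyden family. They gave a global convergence theorem, and compared parameter choices by the time needed to reach (1.2). Their comparison leads to a more basic question. The projected gradient method reaches (1.2) with $O(\varepsilon^{-2})$ gradients. How much can be saved by any use of curvature information, when $n$ is too large to compute a Hessian?

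For unconstrained problems with Lipschitz gradient and Hessian, and with the Euclidean stopping test, the answer is $\Theta(\varepsilon^{-7/4})$. Li and Lin [14] gave this upper bound, and Zhou [22] and Zhang et al. [21] proved the deterministic and randomized lower bounds. Quasi-Newton and finite-difference methods have smaller exponents at the price of a power of $n$ [1, 12]. With bounds, O'Neill and Wright [16] and Xie and Wright [20] obtained the exponent $7/4$ for scaled optimality conditions that do not imply (1.2). An $\Omega(\varepsilon^{-2})$ barrier for constrained problems with higher-order smoothness was recently given in [23]. Lower bounds for the Euclidean test do not transfer to (1.2), since a vector of length $\varepsilon$ can have maximum norm $\varepsilon/\sqrt n$.

In this paper, we answer the question for (1.2). Suppose that the initial gap, the Hessian and its $\nu$-Hölder constant have fixed known bounds, where $0<\nu\le1$. Set

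$$\theta(\nu)=\max\Big\{\frac53,\ \frac{2+\nu}{1+\nu}\Big\}.$$

We give a randomized method that, with high probability, needs $\varepsilon^{-\theta(\nu)}$ gradients up to logarithmic factors in $n/\varepsilon$ (Theorem 2.2). For a Lipschitz Hessian this is $\varepsilon^{-5/3}$.

Our main result is the matching lower bound (Theorem 3.6). For every $\eta>0$ and all small $\varepsilon$, every randomized first-order method needs $\varepsilon^{-\theta(\nu)+\eta}$ evaluations on a suitable box of dimension polynomial in $1/\varepsilon$. No restriction is placed on memory or arithmetic. Bounds on finitely many higher derivatives do not reduce the exponent below $5/3$.

Several ingredients come from earlier work. Random sign sketches are used in data streams [7], estimation of differences in variance reduction [10], and dyadic updating in [6]. Approximate gradients are used to select coordinates in [18], and a non-Euclidean accuracy measure is exploited to save matrix-vector products in [13]. Our lower bound uses flat gates as in Carmon et al. [4], Gaussian conditioning as in Simchowitz et al. [17], and the counting of walks in expanders [2]. The main new ingredient is a hard instance in which every stationary point must contain a planted graph, together with a proof that this graph can only be discovered a few layers at a time.

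Section 2 presents the method and its complexity. Section 3 proves the lower bound. Section 4 makes a comparison with second-order and deterministic methods, and Section 5 concludes.

## 2. Proposed method and its complexity

We first construct the Hessian approximation and then combine it with an active-set step. The parameters are a positive integer $J$, a power of two $m$, and a difference step $0<t\le\min_i(u_i-l_i)/2$. We put $\tau=\varepsilon/(8L)$, where $L$ bounds the Hessian.

Let $x\in K$ and $\xi\in\{-1,1\}^n$. Choose signs $\sigma_i$ with $(x)_i+t\sigma_i\in[l_i,u_i]$, and write $\xi=a-a'$ with $(a)_i,(a')_i\in\{0,\sigma_i\}$. Then

$$y(x,\xi)=\frac{g(x+ta)-g(x+ta')}{t}$$

approximates $\nabla^2f(x)\xi$ by two gradients at feasible points. If $m$ divides $k$, we restart with

$$B_k=\frac1m\sum_{j=1}^m y(x_k,\xi_j)\xi_j^T.\tag{2.1}$$

Otherwise, we let $b$ be the largest power of two dividing $k$ and set

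$$B_k=B_{k-b}+\frac1b\sum_{j=1}^b\big(y(x_k,\xi_j)-y(x_{k-b},\xi_j)\big)\xi_j^T.\tag{2.2}$$

Each update uses new independent uniform sign vectors $\xi_j$.

The matrix $B_k$ is a sum of fewer than $2m$ rank-one terms, and the terms of $B_{k-b}$ occur among those of $B_{k-1}$. Hence it suffices to store $O(m)$ vectors. Unlike a Broyden matrix, $B_k$ need not be symmetric or satisfy a secant condition. We only need it to be accurate entry by entry.

Given $p\in K$ and an estimate $v$ of $g(p)$, we define

$$(d)_i=\begin{cases}\min(\tau,u_i-(p)_i)&\text{if }(P(p,v))_i<-\varepsilon/2,\\ -\min(\tau,(p)_i-l_i)&\text{if }(P(p,v))_i>\varepsilon/2,\\ 0&\text{otherwise.}\end{cases}\tag{2.3}$$

**Algorithm 1.** (Active-set randomized quasi-Newton method)

- **Step 0:** Take $x_0\in K$ and put $k=0$.
- **Step 1:** Evaluate $g(x_k)$, form $B_k$ by (2.1)–(2.2), and put $p=x_k$.
- **Step 2:** Repeat the following $J$ times. Compute $d$ from (2.3) with $v=g(x_k)+B_k(p-x_k)$. If $\|d\|_1<\tau$, return $p+d$. Otherwise replace $p$ by $p+\tau d/\|d\|_1$.
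- **Step 3:** Put $x_{k+1}=p$, increase $k$ by one, and return to Step 1.

All points are feasible, and Step 2 evaluates no gradient. The analysis uses the following assumptions, in which $\Delta,L,\rho>0$ and $0<\nu\le1$.

**Assumption 1.** $f(x_0)-\inf_Kf\le\Delta$.

**Assumption 2.** $f$ is $C^2$ near $K$, and $\|\nabla^2f(x)\|\le L$ on $K$.

**Assumption 3.** $\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|^\nu$ for all $x,x'\in K$.

For $0<\delta<1$ and $\varepsilon^2\le L\Delta$, put

$$N=\frac{L\Delta}{\varepsilon^2},\quad Q=\frac{L^{1+\nu}}{\rho\varepsilon^\nu},\quad \Lambda=\log\frac{130n^2N}{\delta},\quad \beta=\max(1+\nu,3\nu).$$

We choose $J$ and $m$ so that

$$J^3\le N/\Lambda,\qquad J^\beta\le Q/(40\Lambda^{3/2}),\qquad 16\Lambda J^2\le m<32\Lambda J^2.\tag{2.4}$$

Then $\mu=\log_2m$ is at most $3\Lambda$. We take $t$ so small that

$$(2\mu+1)\rho(t\sqrt n)^\nu\sqrt n\le L/(2J).\tag{2.5}$$

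**Proposition 2.1.** *Under Assumptions 1–3 and (2.4)–(2.5), the following holds with probability at least $1-\delta$. For every iteration $k\le64N/J$ that is reached, all entries of $B_k-\nabla^2f(x_k)$ have absolute value at most $L/J$.*

*Proof.* We have $\|y(x,\xi)-\nabla^2f(x)\xi\|\le\rho(t\sqrt n)^\nu\sqrt n$. The matrix $B_k$ consists of one restart and at most $\mu$ corrections, whose sizes $b$ are distinct powers of two below $m$. By (2.5), finite differences contribute at most $L/(2J)$ to each entry of the error.

The remaining error is a sum of terms $E\xi\xi^T-E$, where $E$ is determined before $\xi$ is drawn. We take $E=0$ after termination. With $r=J\tau$, we have $\|E\|\le L/m$ in a restart and $\|E\|\le\rho(br)^\nu/b$ in a correction. The $(i,j)$ entry of such a term is

$$X=(\xi)_j\sum_{j'\ne j}E_{ij'}(\xi)_{j'}.$$

Conditionally on the past, $\mathbb E e^{sX}\le e^{s^2\|E\|^2/2}$ for all real $s$. Hence an entry of the sum exceeds $L/(2J)$ in absolute value with probability at most $2\exp(-L^2/(8J^2V))$, where

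$$V=L^2/m+\mu\rho^2r^{2\nu}m^{\max(0,2\nu-1)}.$$

Since $\rho r^\nu\le LJ^\nu/Q$, condition (2.4) gives

$$V\le\frac{L^2}{16\Lambda J^2}+\frac{96\Lambda^2L^2J^{2\beta-2}}{Q^2}\le\frac{L^2}{8\Lambda J^2}.$$

The probability is therefore at most $2e^{-\Lambda}$. A union bound over $n^2$ entries and at most $65N$ iterations completes the proof. ∎

**Theorem 2.2.** *Under Assumptions 1–3 and (2.4)–(2.5), with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-stationary point after at most $1000\Lambda N/J$ gradient evaluations.*

*Consequently, for fixed $\Delta,L,\rho,\nu$ and small $\varepsilon$, such a point can be found with probability at least $1-\delta$, on any box, with*

$$O\Big(\varepsilon^{-\theta(\nu)}\log^{5/2}\frac{n}{\varepsilon\delta}\Big)\tag{2.6}$$

*gradient evaluations.*

*Proof.* We work on the event of Proposition 2.1. In Step 2 we have $\|p-x_k\|_1\le r=J\tau$, and (2.4) implies $\rho r^\nu\le L/J$. Thus

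$$\|v-g(p)\|_\infty\le Lr/J+\rho r^{1+\nu}\le\varepsilon/4.\tag{2.7}$$

Suppose that $\|d\|_1<\tau$. Every component that moves then reaches the bound toward which $-v$ points, so $\|P(p+d,v)\|_\infty\le\varepsilon/2$. Also $\|v-g(p+d)\|_\infty\le\varepsilon/4+L\tau<\varepsilon/2$. Hence $p+d$ is $\varepsilon$-stationary.

Otherwise the step $s=\tau d/\|d\|_1$ satisfies $v^Ts\le-\varepsilon\tau/2$, and

$$f(p+s)-f(p)\le-\frac{\varepsilon\tau}{4}+\frac{L\tau^2}{2}\le-\frac{\varepsilon^2}{64L}.$$

There are at most $64N$ such steps, so the algorithm stops in an iteration $k\le64N/J$. The iterates cost $k+1$ gradients, the restarts at most $2m+2k$, and the corrections at most $4\mu k$. By (2.4), the total is at most $1000\Lambda N/J$.

For (2.6), take the largest $J$ allowed by (2.4) and note that $2-\nu/\beta=\theta(\nu)$. If no $J$ is allowed, then $N<\Lambda$ or $Q<40\Lambda^{3/2}$. In that case the $O(N)$ bound of the projected gradient method is already within (2.6). ∎

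For $\nu=1$, the method stores about $\varepsilon^{-2/3}$ vectors, up to logarithmic factors. Each pass through the body of Step 2 takes $O(nm)$ arithmetic operations.

## 3. Lower bound for randomized methods

A *first-order method* knows $K$, $x_0$, $\varepsilon$ and the constants in the assumptions. It chooses each query point as a measurable function of the earlier answers and a random seed, and receives $f$ and $g$ at that point. Our hard functions are defined on the whole space, and infeasible queries are allowed. We count the output as a query.

We first show how to put hard blocks in series. Next we construct a block and describe its stationary points. Finally we prove that the block is hard.

Fix $C^\infty$ functions $\chi,\psi:R\to[0,1]$ as follows. The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and vanishes exactly on $[4,\infty)$. The function $\psi$ is nondecreasing, vanishes exactly on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.

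A *block* is a random pair $(\varphi,\zeta)$, where $\varphi$ is a smooth function and $\zeta$ is uniformly distributed on a set of $D$ coordinate indices. For a scale $\omega>0$, its *gate* is

$$\gamma(v)=\kappa(v)\,\psi\big((v)_\zeta/\omega\big),\qquad \kappa(v)=\chi\big(\|v\|^2/(4\omega^2)\big).$$

All derivatives of $\gamma$ vanish wherever $\gamma$ does, and

$$\gamma(v)>0\quad\Longrightarrow\quad (v)_\zeta^2>\|v\|^2/64.\tag{3.1}$$

The block is *$T$-hard* if every deterministic procedure that makes $T$ adaptive queries to $(\varphi,\nabla\varphi)$ queries a point with $\gamma>0$ with probability at most $1/8$.

From $M$ independent copies of a block, and with $\gamma_0\equiv1$, we form

$$F(v^1,\dots,v^M)=\frac52\sum_{k=1}^M\mathbf 1^Tv^k-\sum_{k=1}^M\gamma_{k-1}(v^{k-1})\varphi_k(v^k).\tag{3.2}$$

**Lemma 3.1.** *Suppose that the block is $T$-hard. For any first-order method applied to $F$, the probability that one of the first $MT/2$ queries has $\gamma_M(v^M)>0$ is at most $1/4+64M^2T/D$.*

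*Proof.* Fix the seed. Consider a modified oracle with a stage counter $k$, initially $1$. If $k\le M$ and a query has $\gamma_k(v^k)>0$, the oracle records the number of the query as $t_k$ and increases $k$ by one. It then answers using only the terms of index at most $k$ in the second sum of (3.2). Put $t_0=1$, and put $t_k=\infty$ if stage $k$ never ends.

The answer agrees with that of $F$ unless the query, made in stage $k$, has $\gamma_j(v^j)>0$ for some $j>k$. Queries made before stage $j$ are independent of block $j$. By (3.1), each has $\gamma_j>0$ with probability at most $64/D$. Thus, outside an event of probability $64M^2T/D$, the two runs agree for $MT/2$ queries, and none of these queries has $\gamma_M>0$ before time $t_M$.

Condition on blocks $1,\dots,k-1$ with $t_{k-1}<\infty$. From query $t_{k-1}$ to the end of stage $k$, the modified run is a procedure that sees only $\varphi_k$ and its gradient. Hence $t_k<t_{k-1}+T$ has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens for fewer than $M/2$ indices $k$. In that case $t_M>MT/2$. ∎

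We now construct the main block. Fix $0<\eta\le1/2$, and put $p=\lceil12/\eta\rceil$ and $s=6^p$. For a large integer $\lambda$, let

$$T=\lfloor\lambda^{2-\eta}\rfloor,\qquad\omega=\lambda^2,\qquad D=\lambda^{200}.$$

Asymptotic notation refers to $\lambda\to\infty$ with $\eta$ fixed.

There is a finite $6$-regular graph of girth greater than $2s$ [9]. Orient it along Euler tours, so that all in-degrees and out-degrees are $3$. Take copies of its vertex set as layers $0,\dots,2sT$, and join $a$ in one layer to $a'$ in the next whenever $a\to a'$. Call the resulting graph $\Gamma$ and its vertex set $V$.

The degrees in $\Gamma$ are at most $6$, and each vertex outside layer $0$ has three neighbors in the preceding layer. A cycle projects to a closed walk without backtracking, so the girth exceeds $2s$. Also $|V|=O(T)$, and thus $|V|\le\omega$ for large $\lambda$. Fix three vertices $a_1,a_2,a_3$ of the last layer.

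Choose the following objects independently:

- a random graph $G$ on $\{1,\dots,D\}$ with independent edges of probability $\lambda/D$;
- a uniform injection $\iota:V\to\{1,\dots,D\}$;
- a uniform index $\zeta\in\{D+1,\dots,2D\}$;
- a symmetric $2D\times2D$ matrix $W$ with independent centered Gaussian entries, of variance $1/D$ above the diagonal and $2/D$ on it.

Let $H$ be the adjacency matrix of the union of $G$, $\iota(\Gamma)$ and the three edges $\{\iota(a_j),\zeta\}$. Let $z$ be the indicator vector of the image of layer $0$. We define

$$A=H+\lambda W,\qquad\varphi(v)=\kappa(v)\Big(\frac12v^TAv+3z^Tv\Big),\tag{3.3}$$

and consider (3.2) on the box $\big([0,1]^D\times[0,\omega]^D\big)^M$.

Three neighbors at their upper bounds outweigh the linear cost $5/2$, so activity spreads along $\Gamma$. Small subgraphs of $G$ are too sparse to sustain such activity. The role of $G$ is to disguise pieces of $\Gamma$, and the role of $W$ is to hide individual edges.

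We call a block *regular* if the following conditions hold.

- (R1) All degrees of $G$ are at most $2\lambda$.
- (R2) Every set $X$ of at most $\lambda^8$ vertices spans at most $5|X|/4$ edges of $G$.
- (R3) $\|W\|\le4$ and $\max_{i,j}|W_{ij}|\le D^{-1/3}$.

Conditions (R1) and (R3) fail with probability smaller than every power of $1/\lambda$. This follows from Chernoff's bound, Gaussian tails, and the estimate $\Pr(\|W\|>2\sqrt2+t)\le2e^{-Dt^2/4}$ [8]. Condition (R2) fails with probability at most

$$\sum_{1\le x\le\lambda^8}D^x(x^2\lambda/D)^{5x/4}=O(\lambda^{-28}).$$

Thus a block is regular with probability $1-O(\lambda^{-28})$.

**Proposition 3.2.** *Suppose that all $M$ blocks are regular and $\lambda$ is large. Then:*

*a. $\|\nabla^jF\|\le C_j\lambda^{5-2j}$ for $j\ge2$, where $C_j$ depends only on $j$;*

*b. $F(0)=0$, and $F\ge-7M\lambda^2$ on the box;*

*c. every $1/4$-stationary point has $\gamma_M(v^M)=1$.*

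*Proof.* (a) We have $\|A\|\le7\lambda$ and $\|z\|\le\lambda$. The $j$-th derivatives of $\kappa$ and $\gamma$ have norm $O(\omega^{-j})$, independently of the dimension, and vanish for $\|v\|\ge4\omega$. By the product rule, the $j$-th derivatives of $\varphi_k$ and $\gamma_{k-1}\varphi_k$ have norm $O(\lambda\omega^{2-j})$ for every $j\ge0$. Each term involves at most two consecutive blocks, and

$$\sum_k\|(d^{k-1},d^k)\|^j\le2^{j/2}\|d\|^j\qquad(j\ge2).$$

This proves (a).

(b) It suffices to show that $\varphi(v)\le\frac52\|v\|_1+7\omega$ on the box of one block. This is clear if $\|v\|_1\ge\lambda^6$, because $|\varphi|=O(\lambda^5)$. Suppose that $\|v\|_1<\lambda^6$.

The term containing $W$ is $o(1)$ by (R3). The edges of $\iota(\Gamma)$, the edges at $\zeta$ and the linear term contribute at most $3|V|+3\omega\le6\omega$. By (R1), the edges of $G$ having an endpoint of value at most $1/(2\lambda)$ contribute at most $\|v\|_1$.

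For the other edges of $G$, use $(v)_i(v)_j\le\min((v)_i,(v)_j)$. Each set

$$X_t=\{i\le D:(v)_i>\max(t,1/(2\lambda))\}$$

has at most $2\lambda^7$ elements. By (R2), these edges contribute at most $\int_0^1\frac54|X_t|\,dt\le\frac54\|v\|_1$. Adding the estimates proves (b).

(c) At a $1/4$-stationary point, each positive coordinate has partial derivative at most $1/4$. The part of $\nabla F-\frac52\mathbf 1$ in one block has norm $O(\lambda^3)$. Hence each block has $O(\lambda^6)$ positive coordinates, and $\|v^k\|_1\le\lambda^9$.

Let $F^\circ$ be obtained by deleting $W$ from every block. By (R3), this changes each partial derivative at our point by $o(1)$. The point is therefore $1/3$-stationary for $F^\circ$.

Consider block $k$ and write $v=v^k$. On the box, the expression in parentheses in (3.3) is now nonnegative, and $\partial_i\kappa\le0$. Thus

$$\partial_iF^\circ\ge\tfrac52-(Hv+3z)_i\qquad(i\ne\zeta).$$

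Let $X$ be the set of positive coordinates outside $\iota(V)\cup\{\zeta\}$. Every $i\in X$ has $(Hv)_i>2$. Consequently $i\le D$, and $i$ has at least three $G$-neighbors in $X\cup\iota(V)$. Condition (R2) gives $\frac32|X|\le\frac54(|X|+|V|)$, that is, $|X|\le5|V|$.

It follows that $\|v\|^2\le6|V|+\omega^2<4\omega^2$, so $\kappa=1$ near $v$. Since $\psi'\ge0$, we obtain

$$\partial_iF^\circ\le\tfrac52-\gamma_{k-1}(v^{k-1})\,(Hv+3z)_i\qquad\text{for all }i.$$

Suppose that $\gamma_{k-1}(v^{k-1})=1$. A coordinate with $(Hv+3z)_i\ge3$ then has derivative at most $-1/2$ and must be at its upper bound. This applies to layer $0$, to each subsequent layer in turn, and finally to $\zeta$. Thus $\gamma_k(v^k)=1$, and induction on $k$ proves (c). ∎

We turn to the hardness of the block. We give the vector $z$ to the procedure. A query at $v$ can then be answered from $Av$. By Gram–Schmidt orthogonalization, we may assume that the procedure adaptively chooses orthonormal vectors $q_1,\dots,q_T$ and receives $Aq_t$. Its $t$-th original query lies in the span of $q_1,\dots,q_t$. Define

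$$S_t=\Big\{i:\sum_{j\le t}(q_j)_i^2>\lambda^2/D\Big\}.$$

These sets increase with $t$, and $S_t$ is determined by $z$ and the first $t-1$ answers. Moreover,

$$|S_T|\le TD/\lambda^2\le\lambda^{-\eta}D.\tag{3.4}$$

By (3.1), a query with $\gamma>0$ forces $\zeta\in S_T$.

The next lemma allows us to delete edges whose endpoints have not yet entered these sets.

**Lemma 3.3.** *Fix $z$ and the procedure. Let $H,H'$ be fixed symmetric matrices such that $\|H-H'\|\le6$ and $H-H'$ vanishes outside $I\times I$. For a family $\mathcal S$ of index sets, let $E$ be the event that $S_{t-1}\cap I=\emptyset$ and $S_t\in\mathcal S$ for some $1\le t\le T$. Then*

$$\Pr\nolimits_H(E)\le e^{18|I|}\Pr\nolimits_{H'}(E)^{1/2},$$

*where the probabilities refer to the matrices $H+\lambda W$ and $H'+\lambda W$.*

*Proof.* Let $\Pi_t$ project onto the orthogonal complement of $q_1,\dots,q_{t-1}$. By symmetry, the earlier answers determine $Aq_t-\Pi_tAq_t$. By orthogonal invariance of $W$ and induction on $t$, the compression of $W$ to the range of $\Pi_t$ is, conditionally on those answers, a Gaussian matrix of the same kind. Thus $\Pi_tAq_t$ is conditionally Gaussian, with mean $\Pi_tHq_t$ and covariance $(\lambda^2/D)(\Pi_t+q_tq_t^T)$. The same holds for $H'$.

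The likelihood ratio of the $t$-th answer is therefore $\exp(Y_t-\alpha_t/2)$. Under $H'$, the variable $Y_t$ is conditionally centered Gaussian with variance

$$\alpha_t\le\frac D{\lambda^2}\|(H-H')q_t\|^2\le\frac{36D}{\lambda^2}\sum_{i\in I}(q_t)_i^2.$$

Let $\sigma$ be the largest $t\le T$ with $S_t\cap I=\emptyset$. The event $\{t\le\sigma\}$ is determined before answer $t$, and $E$ is determined by the first $\sigma$ answers. Also $\sum_{t\le\sigma}\alpha_t\le36|I|$. The likelihood ratio $Z$ of the first $\sigma$ answers satisfies

$$Z^2\le e^{36|I|}\exp\sum_{t\le\sigma}(2Y_t-2\alpha_t).$$

The last factor has expectation one under $H'$. The Cauchy–Schwarz inequality applied to $\Pr_H(E)=\mathbb E_{H'}[Z\mathbf 1_E]$ proves the claim. ∎

A *piece* is a connected set $U\subset V$ that avoids layer $0$ and has at most $2s$ vertices. By the girth condition, it induces a tree $\Gamma[U]$. Let $\Pr_0$ refer to the experiment in which the three edges at $\zeta$ are not planted. Let $\Pr_U$ refer to the experiment in which, in addition, the edges of $\Gamma$ between $U$ and $V\setminus U$ are not planted.

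**Lemma 3.4.** *Uniformly over procedures and pieces $U$:*

*a. $\Pr_U(\iota(a)\in S_T)=O(\lambda^{-\eta})$ for each $a\in U$;*

*b. if $|U|>s$, then $\Pr_U(\text{every edge of }\iota(\Gamma[U])\text{ meets }S_T)=O(\lambda^{-6})$.*

*Proof.* Condition on $W$ and on $\iota$ outside $U$, which also fixes $z$. Put $G'=G\cup\iota(\Gamma[U])$. The matrix seen by the procedure is a function of $G'$, and hence so is $S_T$.

Let $G_1$ be a graph and $\phi$ an injection of $U$ into the unused indices in $\{1,\dots,D\}$. The event $\{G'=G_1,\ \iota|_U=\phi\}$ is impossible unless $\phi$ embeds $\Gamma[U]$ in $G_1$. In that case its probability is at most

$$\Big(\frac2D\Big)^{|U|}\Big(\frac D\lambda\Big)^{|U|-1}\Pr(G=G_1)=\frac{2^{|U|}}{D\lambda^{|U|-1}}\Pr(G=G_1).\tag{3.5}$$

Identify graphs with their adjacency matrices. The matrix Bernstein inequality [19] gives

$$\Pr(\|G-\mathbb EG\|\ge t)\le2D\exp\big(-t^2/(2\lambda+2t/3)\big).$$

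The added tree has degrees at most $6$. Hence, outside an event of probability smaller than every power of $1/\lambda$, the graph $G'$ has degrees at most $3\lambda$ and satisfies $\|G'-(\lambda/D)\mathbf 1\mathbf 1^T\|\le\lambda^{3/4}$. It remains to count embeddings in a graph $G_1$ with these two properties.

For (a), there are at most $|S_T|(3\lambda)^{|U|-1}$ embeddings with $\phi(a)\in S_T$. Summing (3.5) and using (3.4) proves the estimate.

For (b), the rows of $G_1$ with indices in $S_T$ form a matrix of norm at most

$$\lambda\sqrt{|S_T|/D}+\lambda^{3/4}\le2\lambda^{1-\eta/2}.$$

The subgraph of edges meeting $S_T$ therefore has norm at most $4\lambda^{1-\eta/2}$. It contains at most $D(4\lambda^{1-\eta/2})^p$ walks of length $p$. Since $|U|>6^p$, the tree $\Gamma[U]$ contains a path of length $p$. An embedding of that path has at most $(3\lambda)^{|U|-1-p}$ extensions to the tree. Summing (3.5) gives $O(\lambda^{-p\eta/2})=O(\lambda^{-6})$. ∎

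**Proposition 3.5.** *For large $\lambda$, the block (3.3) is $T$-hard.*

*Proof.* We first work under $\Pr_0$. Call an edge of $\Gamma$ *$t$-marked* if its image meets $S_t$. The connected components of $V$ under the $t$-marked edges are the *$t$-clusters*.

We exclude two kinds of events. In each, there are a piece $U$ and a time $t\le T$ such that no edge leaving $U$ is $(t-1)$-marked, and:

1. $|U|>s$ and all edges of $\Gamma[U]$ are $t$-marked; or
2. $U$ contains some $a_j$ with $\iota(a_j)\in S_t$.

For fixed $U$, apply Lemma 3.3 conditionally on $G$ and $\iota$. Take $I$ to be the image of the endpoints of the edges leaving $U$, so that $|I|\le14s$. Then average, using Jensen's inequality and Lemma 3.4.

An event of the first kind has probability $O(\lambda^{-3})$, and there are $O(|V|)=O(\lambda^2)$ pieces. An event of the second kind has probability $O(\lambda^{-\eta/2})$, and only $O(1)$ pieces contain some $a_j$. With probability $1-o(1)$, neither kind occurs. Assume this from now on.

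We claim that, for $t\le T$, every $t$-cluster meeting a layer of index greater than $2st$ has at most $s$ vertices. For $t=0$ the clusters are single vertices. Suppose that the claim holds for $t-1$, but that a vertex $a$ beyond layer $2st$ lies in a $t$-cluster with more than $s$ vertices.

Start with the $(t-1)$-cluster of $a$. While the current set has at most $s$ vertices, add a $(t-1)$-cluster joined to it by a $t$-marked edge. Each cluster used contains a vertex within distance $s$ of $a$, so it has at most $s$ vertices by the induction hypothesis.

We obtain a connected set $U$ with $s<|U|\le2s$, which avoids layer $0$. It is connected by $t$-marked edges and induces a tree, so all its edges are $t$-marked. Since it is a union of $(t-1)$-clusters, no edge leaving it is $(t-1)$-marked. This is an event of the first kind, and the claim follows.

If $\iota(a_j)\in S_T$, then the $(T-1)$-cluster of $a_j$ is a piece by the claim, and it gives an event of the second kind. Furthermore, $\zeta$ is independent of the run under $\Pr_0$. Together with (3.4), this shows that

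$$\Pr\nolimits_0(S_T\cap I\ne\emptyset)=o(1),\qquad I=\{\iota(a_1),\iota(a_2),\iota(a_3),\zeta\}.$$

This event has the form required in Lemma 3.3, as one sees by taking the first $t$ at which $S_t$ meets $I$. A last application of that lemma, conditionally on $G,\iota,\zeta$, restores the three edges at $\zeta$. Hence $\Pr(\zeta\in S_T)=o(1)$. ∎

We can now prove the main theorem.

**Theorem 3.6.** *Fix $\Delta,L,\rho,\eta>0$ and $0<\nu\le1$. For every sufficiently small $\varepsilon$, there is a box $K$ of dimension $n\le\varepsilon^{-70}$, containing $x_0=0$, with the following property. For every randomized first-order method there is a $C^\infty$ function satisfying Assumptions 1–3 such that, with probability at least $2/3$, none of the first $\varepsilon^{-\theta(\nu)+\eta}$ queries is $\varepsilon$-stationary.*

*With $5/3$ in place of $\theta(\nu)$, the conclusion remains true if finitely many further bounds $\|\nabla^jf\|\le L_j$, with $j\ge3$ and fixed $L_j>0$, are imposed.*

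*Proof.* We may assume that $\eta\le1/2$. We use functions

$$f(x)=4\varepsilon aF(x/a),\tag{3.6}$$

with the box scaled by $a>0$. The point $x$ is $\varepsilon$-stationary for $f$ exactly when $x/a$ is $1/4$-stationary for $F$.

To obtain the exponent $5/3$, use the block (3.3) with

$$\lambda=\lfloor(c/\varepsilon)^{1/3}\rfloor,\qquad a=\lambda^{-2},\qquad M=\lfloor\Delta/(28\varepsilon)\rfloor,$$

where $c>0$ is a small constant. Since $M=O(\lambda^3)$, all blocks are regular with probability $1-o(1)$. In that case Proposition 3.2 gives an initial gap of at most $28\varepsilon M\le\Delta$, and

$$\|\nabla^jf\|\le4C_j\varepsilon\lambda^3\le4C_jc\qquad(j\ge2).$$

The bounds for $j=2,3$ imply a $\nu$-Hölder constant $O(c)$ for the Hessian. Thus all required bounds hold when $c$ is small.

By Lemma 3.1 and Propositions 3.2 and 3.5, the probability that all blocks are regular and the method succeeds within $MT/2$ queries is at most $1/4+o(1)$. Hence some regular instance has success probability at most $1/3$. Here $MT/2$ is of order $\varepsilon^{-5/3+\eta/3}$, and the dimension $2DM$ is at most $\varepsilon^{-70}$.

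To obtain the exponent $(2+\nu)/(1+\nu)$, use a simpler block on $[0,1]^D$, with

$$\omega=1,\qquad D=M^3,\qquad\varphi(v)=3\kappa(v)(v)_\zeta.$$

By (3.1), it is $1$-hard for large $M$. In each block, every coordinate other than $\zeta$ has partial derivative at least $5/2$, so it vanishes at a $1/4$-stationary point. Then $\kappa=1$ near each $v^k$, and the coordinate $\zeta$ of block $k$ has derivative at most $5/2-3\gamma_{k-1}$. Induction gives $\gamma_M=1$.

For this block, $F(0)=0$ and $F\ge-3M$ on the box. Each derivative of order at least two is bounded independently of $M$. Take $a=C\varepsilon^{1/(1+\nu)}$ with $C$ large, and $M=\lfloor\Delta/(12\varepsilon a)\rfloor$. Then (3.6) satisfies Assumptions 1–3. Lemma 3.1 gives a lower bound of $M/2$, which is of order $\varepsilon^{-(2+\nu)/(1+\nu)}$, in dimension $M^4\le\varepsilon^{-70}$. ∎

## 4. Comparison with second-order and deterministic methods

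We first allow each query to return the Hessian as well. The resulting exponent is familiar from regularization methods [4, 5], and our proofs give it for the test (1.2).

**Corollary 4.1.** *Under Assumptions 1–3 with fixed constants and unrestricted dimension, the complexity of reaching (1.2) with exact Hessians is $\Theta(\varepsilon^{-(2+\nu)/(1+\nu)})$. Randomized first-order methods attain this bound up to logarithmic factors in $n/\varepsilon$ if and only if $\nu\le1/2$.*

*Proof.* Run Algorithm 1 with $B_k=\nabla^2f(x_k)$ and $J=\lfloor Q^{1/(1+\nu)}\rfloor$. Then (2.7) holds, and $O(N/J)$ iterations suffice. The second construction in Theorem 3.6 remains valid with Hessians, because $1$-hardness uses no answers and all derivatives of a gate vanish where the gate does. The last statement follows from Theorems 2.2 and 3.6. ∎

Next we show that randomization is needed. The following is a version, for quadratics and the test (1.2), of the $\varepsilon^{-2}$ barrier for constrained problems; compare [23]. It applies in particular to the methods of [3, 11, 15].

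**Proposition 4.2.** *Let $N=L\Delta/\varepsilon^2$ be sufficiently large and $T=\lfloor N/1536\rfloor$. For every deterministic first-order method there is a quadratic on a box of dimension $T^5$, satisfying Assumptions 1–3, for which none of the first $T$ queries is $\varepsilon$-stationary.*

*Proof.* Let $n=T^5$ and $x_0=0$. On $[0,1]^n$ consider

$$F(x)=\mathbf 1^Tx-2\sum_{j=1}^Tc_{j-1}c_j,\qquad c_0=1,\quad c_j=w_j^Tx\ \ (1\le j\le T),\quad c_{T+1}=0.$$

When query $j$ arrives, let $\Pi$ project onto the span of the first $j$ queries. Its trace is at most $T$, so some unused index $i_j$ satisfies $\|\Pi e_{i_j}\|^2\le\alpha^2:=T/(n-T)$. Put $w_j=e_{i_j}-\Pi e_{i_j}$.

At query $j$ we have $c_{j'}=0$ for all $j'\ge j$. Since

$$\nabla F=\mathbf 1-2\sum_{j=1}^T(c_{j-1}+c_{j+1})w_j,$$

the answer depends only on the vectors already chosen. The construction is therefore consistent, and all $T$ queries have $c_T=0$.

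The matrix $(w_1,\dots,w_T)$ has norm at most $1+\alpha\sqrt T\le2$, so $\|\nabla^2F\|\le16$. On the box, $|c_j-(x)_{i_j}|\le\alpha\|x\|_1^{1/2}$, and hence

$$\sum_{j=0}^Tc_j^2\le3T+2T\alpha^2\|x\|_1.$$

It follows that $F\ge\|x\|_1-2\sum_jc_j^2\ge-6T$.

Let $x$ be $1/4$-stationary with $\sigma$ positive coordinates. Then

$$\tfrac9{16}\sigma\le\|\nabla F-\mathbf 1\|^2\le64(3T+2T\alpha^2\sigma),$$

so $\sigma=O(T)$. Uniformly in $j$, we get $c_j=(x)_{i_j}+o(1)$ and $\partial_{i_j}F\le1-2c_{j-1}+o(1)$. Induction gives $(x)_{i_j}=1$ for every $j$. Thus $c_T\ne0$, and $x$ is not among the first $T$ queries. The scaling (3.6) with $a=64\varepsilon/L$ completes the proof. ∎

## 5. Conclusion

Under Assumptions 1–3 and the test (1.2), the optimal exponent for randomized first-order methods in high dimension is $\max\{5/3,(2+\nu)/(1+\nu)\}$. An active-set method with a randomized low-rank Hessian approximation attains it, whereas no deterministic first-order method improves on the order of the projected gradient method.

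The lower bound uses a very large dimension and a box that depends on $\varepsilon$. We have not proved it for stopping tests weaker than (1.2), and we have not tested Algorithm 1 numerically. The memory of the algorithm grows as $\varepsilon$ decreases, and it remains open whether a randomized memoryless method can attain the same exponent.
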